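# Validity and convergence of conditional SMC algorithms with arbitrary resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional sequential Monte Carlo (CSMC) algorithm needs a conditional counterpart of its resampling scheme. Finke, Johansen, Lee and Murray (2026) gave sufficient conditions under which this counterpart leaves the target invariant. We strengthen their result by showing that (a) every unbiased scheme has a valid counterpart, obtained by size-biasing, which settles their open question on chopthin resampling; (b) among weight-based schemes with boundedly many offspring, and up to the labelling of the particles, no other counterpart is valid for all models; (c) under strong mixing, CSMC with backward sampling contracts relative entropy uniformly in the time horizon $T$, and mixes in $O(\log T)$ iterations, for every unbiased scheme whose normalised post-resampling weights stay away from one. The last result covers systematic, chopthin and adaptive resampling.

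## 1 Introduction

### 1.1 Conditional resampling

*Sequential Monte Carlo (SMC)* algorithms approximate a distribution on paths by repeatedly moving, weighting and resampling a set of particles. The *conditional SMC (CSMC)* algorithm of Andrieu et al. (2010) turns this into a Markov kernel by forcing a reference path to survive. Backward sampling (Whiteley, 2010) and ancestor sampling (Lindsten et al., 2014) improve its mixing.

Keeping the reference alive requires a *conditional* resampling step, whose form is unclear for many schemes. We determine which conditional steps are valid, and show that the resulting chains converge quickly under a mild condition on the scheme.

### 1.2 Existing frameworks

Invariance of the target has been proved for exchangeable schemes (Andrieu et al., 2010), for marginally unbiased schemes (Chopin and Singh, 2015; Karppinen et al., 2023), for $\alpha$SMC (Huggins and Roy, 2019) and for Poisson resampling (Cąkała et al., 2021). Corenflos (2026, Appendix C) treats general backward passes when expected offspring numbers are proportional to the weights.

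The closest work is Finke et al. (2026). Their Propositions 7–9 state that SMC and CSMC algorithms are valid if the scheme is *properly weighted* and *persistent*. They give no converse and no convergence rate. They also leave open whether the published chopthin scheme (Gandy and Lau, 2016) fits their framework.

Rates are available for particular schemes. The bounds of Andrieu et al. (2018) and Huggins and Roy (2019) need the number of particles to grow with $T$. For backward sampling under strong mixing, Lee et al. (2020) proved an $O(T)$ mixing time, which Karjalainen et al. (2025) improved to the optimal $O(\log T)$. Both proofs use couplings built on multinomial resampling with sufficiently many particles.

### 1.3 Contributions

1. In Section 2, we show that proper weighting is equivalent to unbiasedness once the auxiliary variable is chosen suitably. Proposition 3 then gives validity from unbiasedness alone, allowing random weights, random population sizes and extinction.

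2. In Section 3, we derive exact conditional versions of published chopthin resampling and of the Srinivasan sampling process.

3. Our first main result, Proposition 4, is a converse. Invariance for all two-step models on finite spaces forces the conditional scheme to be size-biased, up to labels.

4. Our second main result, Proposition 5, upgrades invariance to convergence at a rate independent of $T$. The dependence between the ancestor indices may be arbitrary, and the kernel need not be reversible.

Size-biasing along a distinguished line is classical for branching processes (Lyons et al., 1995). The proof of Proposition 3 adapts the extended-space argument of Andrieu et al. (2010) and Finke et al. (2026).

### 1.4 Notation

We write $[n]=\{1,\dots,n\}$, $0/0=0$ and $\operatorname{osc}\psi=\sup\psi-\inf\psi$. A positive function $f$ *varies by a factor of at most* $\kappa$ if $\sup f\le\kappa\inf f$. Relative entropy is denoted by $\mathrm{KL}$, and $\|\mu-\mu'\|_{\rm TV}=\sup_A|\mu(A)-\mu'(A)|$. For a $\pi$-invariant kernel $P$, $\|P\|$ is its operator norm on the centred functions in $L^2(\pi)$. The state space $\mathsf X$ is Polish and all maps are measurable.

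## 2 Framework for conditional resampling

### 2.1 Resampling

Consider particles $x^{1:N}$ with a probability vector of weights $W^{1:N}$.

**Definition 1 (resampling scheme).** A *resampling scheme* assigns to each weighted sample a law $\rho$ for $R=(M,A^{1:M},\tilde w^{1:M})$. Here $M\ge0$ is the number of offspring, $A^m\in[N]$ are their ancestors and $\tilde w^m\ge0$ are their weights. The scheme is *unbiased* if
$$V^n:=\sum_{m=1}^M\tilde w^m\mathbf 1\{A^m=n\}\qquad\text{satisfies}\qquad \mathbb E[V^n]=W^n\quad\text{for all }n\in[N].$$

For $\psi:[N]\to\mathbb R$, we put $V(\psi)=\sum_nV^n\psi(n)$ and $W(\psi)=\sum_nW^n\psi(n)$.

### 2.2 Conditional resampling

**Definition 2 (size-biasing).** A *conditional scheme* assigns to each weighted sample and each $n$ with $W^n>0$ a law $\lambda(\cdot|n)$ for $(K,R)$, under which $A^K=n$ and $\tilde w^K>0$. The *size-biased version* of an unbiased scheme $\rho$ is
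$$\lambda(k,\mathrm dr|n)=\frac{\tilde w^k\,\mathbf 1\{a^k=n\}}{W^n}\,\rho(\mathrm dr).\tag{1}$$

Finke et al. (2026) start from a law for the ancestors and an auxiliary variable $U$, under which $(A^m,U)$ has marginal $\rho^m$. They add an index distribution $\lambda'(m,\mathrm du|n)$ and set
$$\tilde w^m=W^{A^m}\lambda'(m,U|A^m)/\rho^m(A^m,U).\tag{2}$$
Their scheme is *properly weighted* if this density ratio is well defined.

**Proposition 1.** *A scheme with fixed $M$ is unbiased if and only if it has a properly weighted representation (2). In that case, the conditional scheme of Finke et al. (2026) is (1).*

**Proof.** Their conditional scheme draws $(K,U)$ from $\lambda'(\cdot|n)$, and then the remaining ancestors given $A^K=n$ and $U$. By (2), this law is (1). Its total mass is one, so $\mathbb E[V^n]=W^n$. If $W^n=0$, then (2) gives $V^n=0$.

Conversely, let $\rho$ be unbiased. Take $U=R$ and let $\lambda'$ be (1). Then $\rho^m(n,\mathrm dr)=\mathbf 1\{a^m=n\}\rho(\mathrm dr)$, so the right-hand side of (2) is well defined and equals $\tilde w^m$. ∎

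**Remark 1 (normalisation).** Let $|\tilde w|=\sum_m\tilde w^m$. The law of $(M,A^{1:M},\tilde w^{1:M}/|\tilde w|)$ under $|\tilde w|\rho(\mathrm dr)$ is again an unbiased scheme. Its size-biased version differs from (1) only by a common factor in the weights, which affects no CSMC kernel. When studying these kernels, we may therefore assume that the weights are *normalised*, i.e., $|\tilde w|=1$.

### 2.3 Implementation of conditional resampling

Suppose that $R$ is a function of random choices $\varepsilon_1,\dots,\varepsilon_J$ made in turn. Put $V_j^n=\mathbb E[V^n|\varepsilon_{1:j}]$, so that $V_0^n=W^n$. The following is a Doob transform.

**Proposition 2.** *To sample from (1), draw each $\varepsilon_j$ from its usual conditional law reweighted by $V_j^n/V_{j-1}^n$. Then choose $K=k$ with probability $\tilde w^k\mathbf 1\{A^k=n\}/V^n$.*

**Proof.** Each reweighted law has mass one because $(V_j^n)_j$ is a martingale. The product of all the factors telescopes to $\tilde w^k\mathbf 1\{A^k=n\}/W^n$. ∎

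## 3 Examples

### 3.1 Chopthin resampling

Gandy and Lau (2016, Algorithm 1) compute a threshold $\alpha$ and expected offspring numbers $H^{1:N}$ summing to $M$. Call particle $n$ *light* if $W^n<\alpha$ and *heavy* otherwise. Let $c_n$ be the sum of $W^l/\alpha$ over light $l\le n$, let $c=c_N$, and write $\{\cdot\}$ for the fractional part. The scheme has two stages.

1. Draw $U\sim\mathrm{Unif}_{[0,1)}$. A light particle $n$ has one offspring, of weight $\alpha$, if $\{U+c_n\}<W^n/\alpha$. Otherwise it has none.
2. A heavy particle $n$ receives the total weight
$$V^n=W^n+\zeta(U)\{H^n\},\qquad \zeta(U)=\frac{\alpha\,(c-\lfloor U+c\rfloor)}{\sum_{l\text{ heavy}}\{H^l\}}.$$
This weight is split equally among its offspring. Their number is at least one and is set by a second systematic draw.

The scheme is unbiased because $\mathbb E\lfloor U+c\rfloor=c$. By Proposition 1 it is properly weighted, which answers the question in Finke et al. (2026, Section 3.2.5). Since $U$ determines every $V^n$, Proposition 2 changes only the law of $U$.

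**Algorithm 1 (conditional chopthin resampling).** Given $n$:

1. If $n$ is light, set $U=\{U'W^n/\alpha-c_n\}$ with $U'\sim\mathrm{Unif}_{[0,1)}$.
2. If $n$ is heavy, draw $U$ from the density $1+\zeta(u)\{H^n\}/W^n$. This is constant on $[0,1-\{c\})$ and on $[1-\{c\},1)$.
3. Run chopthin with this $U$, and choose $K$ uniformly among the offspring of $n$.

### 3.2 Srinivasan sampling process

This scheme (Gerber et al., 2019) starts from $y=MW$. At each of at most $N-1$ stages, it makes one of two possible transfers of mass between two coordinates, in such a way that $y$ is a martingale. The final $y$ is the vector of offspring numbers.

Karppinen et al. (2023) remark that an efficient conditional version seems difficult to devise. Proposition 2 supplies one at the cost of the original scheme. Multiply the probability of each transfer by $y^n_{\rm new}/y^n_{\rm old}$, and finally choose $K$ uniformly among the offspring of $n$.

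## 4 Application to sequential Monte Carlo methods

### 4.1 Sequential Monte Carlo

Given mutation kernels $M_t$ and potentials $G_t:\mathsf X^2\to(0,\infty)$, the target is $\pi=\gamma/\mathcal Z$, where
$$\gamma(\mathrm dx_{1:T})=\prod_{t=1}^TG_t(x_{t-1},x_t)M_t(\mathrm dx_t|x_{t-1}),\qquad \mathcal Z=\gamma(1)<\infty.$$
We treat $x_0$ as a single dummy particle of weight one. Its resampling scheme $\rho_1$ usually returns a fixed number of equally weighted offspring.

**Algorithm 2 (SMC).** For $t=1,\dots,T$:

1. Draw $R_t=(N_t,A_t^{1:N_t},\tilde w_t^{1:N_t})$ from $\rho_t$, applied to the weighted sample at time $t-1$.
2. Draw $X_t^m\sim M_t(\cdot|X_{t-1}^{A_t^m})$ independently for $m\in[N_t]$.
3. Set $w_t^m=\tilde w_t^mG_t(X_{t-1}^{A_t^m},X_t^m)$ and $W_t^m=w_t^m/\sum_lw_t^l$.

Put $\hat{\mathcal Z}=\prod_t\sum_mw_t^m$ and $\hat\gamma(f)=\hat{\mathcal Z}\sum_mW_T^mf(X_{1:T}^{(m)})$, where $X_{1:T}^{(m)}$ is the ancestral line of $X_T^m$. If all weights vanish at some time, the algorithm stops and both estimates are zero.

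### 4.2 Conditional sequential Monte Carlo

When all $M_t(\cdot|x)$ have densities $m_t(\cdot|x)$ with respect to a $\sigma$-finite measure $\nu$, we define
$$q_t(x,x')=G_t(x,x')m_t(x'|x),\qquad Q_t(x)=\sum_nW_{t-1}^nq_t(X_{t-1}^n,x),\qquad B_t(n|x)=\frac{W_{t-1}^nq_t(X_{t-1}^n,x)}{Q_t(x)}.$$

**Algorithm 3 (CSMC).** Given a path $x_{1:T}$, set $K_0=1$. For $t=1,\dots,T$:

1. Set $n=K_{t-1}$.
2. Draw $(K_t,R_t)\sim\lambda_t(\cdot|n)$.
3. Set $X_t^{K_t}=x_t$. Generate the other particles and all the weights as in Algorithm 2.

Finally, draw $L_T\sim\mathrm{Cat}(W_T)$, set $L_{t-1}=A_t^{L_t}$ for $t=T,\dots,2$, and return $(X_t^{L_t})_{t\in[T]}$.

Call this kernel $P$. *Backward sampling*, with kernel $P_{\rm bs}$, instead draws $L_{t-1}\sim B_t(\cdot|X_t^{L_t})$. *Ancestor sampling*, with kernel $P_{\rm as}$, instead draws $n\sim B_t(\cdot|x_t)$ in Step 1. The next result is proved in Appendix A.

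**Proposition 3 (unbiasedness suffices).** *Let each $\rho_t$ be unbiased, with size-biased version $\lambda_t$. Then $\mathbb E[\hat\gamma(f)]=\gamma(f)$ for every $\pi$-integrable $f$, and $P$ is $\pi$-reversible. If the densities $m_t$ exist, then $P_{\rm bs}$ and $P_{\rm as}$ are $\pi$-invariant and are adjoint to each other in $L^2(\pi)$.*

**Remark 2.** The ancestor-sampling algorithm in Finke et al. (2026, Appendix D.1) draws $K_t$ given $K_{t-1}$ *before* drawing the new ancestor. This agrees with our order if their index distribution does not depend on $n$. Otherwise it can condition on a null event, as it does under trivial resampling whenever the ancestor changes.

### 4.3 Necessity of size-biasing

A converse can only hold up to labels. For instance, conditional multinomial resampling with $K=1$ is valid but is not of the form (1).

We therefore define the *shuffled version* $\bar\lambda$ of a conditional scheme $\lambda$. It permutes the inputs uniformly at random, applies $\lambda$, translates the ancestors back to their original labels, and lists the offspring in uniformly random order. The indices $n$ and $K$ are carried along. The following result is proved in Appendix B.

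**Proposition 4 (size-biasing is necessary).** *Let $\lambda$ be any conditional scheme for $N$ particles which depends on the sample only through $W$. Assume that it returns at most $M$ offspring, with positive normalised weights. Run Algorithm 3 with $T=2$, with $N$ equally weighted offspring and uniform $K_1$ at time 1, and with $\lambda_2=\lambda$. The following are equivalent.*

*(a) The kernel $P$ is $\pi$-invariant for every model on a finite state space.*

*(b) For every $W$ with positive entries, $\bar\lambda$ is the size-biased version of an unbiased scheme.*

Thus a scheme which is invariant on these small models is, after shuffling, valid and reversible for all models and horizons.

**Example 1 (naive conditional resampling).** Suppose that $\lambda$ returns $M$ equally weighted offspring. Suppose also that, under $\bar\lambda$, the ancestor counts $d\in\{0,1,\dots\}^N$ of the $M-1$ non-reference offspring have a law $r$ which does not depend on $n$. Then (a) holds if and only if $r$ is multinomial with probabilities $W$.

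Indeed, let $\rho(c)$ be the law of the counts under the scheme in (b), and let $e_n$ be the $n$th unit vector. Then (1) gives $W^nr(c-e_n)=\rho(c)c_n/M$. Hence $r(d)\prod_ld_l!/(W^l)^{d_l}$ takes the same value at all $d=c-e_n$ with $c_n\ge1$. Any two count vectors are joined by such moves, so this function is constant and $r$ is multinomial. The converse is standard conditional multinomial resampling.

This explains the bias that Finke et al. (2026, Appendix A) computed for their Strategy II with residual-multinomial resampling.

### 4.4 Convergence rates

Invariance alone says nothing about convergence. The scheme which assigns one common ancestor to all offspring is unbiased, yet its kernel $P$ is not ergodic (Finke et al., 2026, Example 8). With backward sampling, even this scheme mixes rapidly under the following standard assumption.

**Assumption 1 (strong mixing).** The measure $\nu$ is a probability measure. There is $\kappa\ge1$ such that, for all $t$, each of $G_t$, $m_t$ and $q_t$ is positive and varies by a factor of at most $\kappa$ on $\mathsf X^2$.

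We take the weights to be normalised (Remark 1). The schemes enter only through two constants $\omega$ and $v$ such that, for every $t$, every input of $\rho_t$ and every $\psi$,
$$\max_m\tilde w^m\le\omega\quad\text{a.s.},\qquad \log\mathbb E\,e^{V(\psi)-W(\psi)}\le\tfrac v2(\operatorname{osc}\psi)^2.\tag{3}$$
By Hoeffding's lemma, $v=1/4$ is admissible for *every* unbiased scheme. The following result is proved in Appendix C.

**Proposition 5 (horizon-free convergence).** *Let Assumption 1 hold. Let each $\rho_t$ be unbiased, with size-biased version $\lambda_t$, and let (3) hold with $\omega<1$. There is $C<\infty$, depending only on $\kappa$, such that with*
$$\theta=\frac{C(\omega+v)}{1-\omega+C(\omega+v)}<1$$
*the following hold for all $T$:*

*(a) $\mathrm{KL}(\mu P_{\rm bs}\|\pi)\le\theta\,\mathrm{KL}(\mu\|\pi)$ for every probability measure $\mu$;*

*(b) $\|P_{\rm bs}\|=\|P_{\rm as}\|\le\sqrt\theta$;*

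*(c) for every $k\ge1$,*
$$\sup_{x_{1:T}}\|P_{\rm bs}^{2k}(x_{1:T},\cdot)-\pi\|_{\rm TV}\le2T\theta^k+\sqrt{kT\theta^k\log(2\kappa^3)}.$$

In particular, the mixing time is $O(\log T)$. This order is optimal (Karjalainen et al., 2025, Proposition 3).

**Example 2.** Take $N\ge2$ particles at every time, equally weighted at time 1 before the potential is applied.

- Every equal-weight scheme has $\omega=1/N$. This includes systematic resampling in any order, the Srinivasan sampling process and the common-ancestor scheme.
- If the ancestors are also independent, Hoeffding's lemma gives $v=1/(4N)$, so $\theta=O(1/N)$. This includes stratified, killing and residual-multinomial resampling.
- Chopthin keeps the ratio of any two weights below a chosen $\beta\ge4$ (Gandy and Lau, 2016, Sections 2–3). Hence $\omega=\beta/(\beta+N-1)$ is admissible.
- Adaptive resampling applies an equal-weight scheme when $[\sum_n(W^n)^2]^{-1}\le\eta N$, where $\eta\le1$, and otherwise keeps the sample. Since $\max_nW^n\le[\sum_n(W^n)^2]^{1/2}$, any threshold $\eta N>1$ gives $\omega=(\eta N)^{-1/2}<1$.

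**Example 3 (the condition $\omega<1$ cannot be dropped).** If $\eta N\le1$, adaptive resampling never resamples. Take $m_t\equiv1$ and $G_t(x,x')=g(x')$, with $g$ not $\nu$-a.e. constant. At stationarity,
$$\mathbb P(L_T\ne K_T)\le\mathbb E\sum_{m\neq K_T}\sqrt{W_T^m/W_T^{K_T}}=(N-1)\big[\nu(\sqrt g)^2/\nu(g)\big]^T.$$
The final state therefore almost never moves, and $\|P_{\rm bs}\|\to1$ as $T\to\infty$. So $\eta N>1$ is the exact threshold for horizon-free convergence of adaptive resampling under Assumption 1.

**Example 4 (dependence on $\omega$).** Let $T=1$ and $G_1\equiv1$, with atomless $M_1$ and deterministic weights $\tilde w$, so that $v=0$. Then $P_{\rm bs}=s\,\mathrm{Id}+(1-s)\pi$ with $s=\sum_m(\tilde w^m)^2$. Taking $\mu=\pi(\cdot|A)$ with $\pi(A)\downarrow0$ shows that (a) requires $\theta\ge s$. Equal weights give $s=\omega$, and the weights $(\omega,1-\omega)$ give $1-s\le2(1-\omega)$. Thus the orders of $\theta$ as $\omega\downarrow0$ and of $1-\theta$ as $\omega\uparrow1$ are sharp.

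## 5 Discussion

Unbiasedness is enough to construct a valid CSMC algorithm, and size-biasing is essentially the only construction. With backward sampling, a bound on the largest weight is then enough for logarithmic mixing under strong mixing.

The results have some limits. The converse concerns ancestor tracing with weight-based schemes and boundedly many offspring. For ancestor sampling we prove only the $L^2$ bound. For systematic resampling we do not show that $\theta\to0$ as $N\to\infty$. We have not tried to optimise $C$.

## References

- Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72.
- Andrieu, C., Lee, A. and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli* 24.
- Blanca, A., Caputo, P., Parisi, D., Sinclair, A. and Vigoda, E. (2020). Entropy decay in the Swendsen–Wang dynamics on $\mathbb Z^d$. arXiv:2007.06931.
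- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Cąkała, T., Miasojedow, B. and Niemiro, W. (2021). Particle MCMC with Poisson resampling: parallelization and continuous time models. arXiv:1707.01660.
- Caputo, P., Menz, G. and Tetali, P. (2015). Approximate tensorization of entropy at high temperature. arXiv:1405.0608.
- Chopin, N. and Singh, S. S. (2015). On particle Gibbs sampling. *Bernoulli* 21.
- Corenflos, A. (2026). Metropolized backward sampling for conditional sequential Monte Carlo. arXiv:2610.38753.
- Finke, A., Johansen, A. M., Lee, A. and Murray, L. M. (2026). Resampling in conditional SMC algorithms. arXiv:2606.25603.
- Gandy, A. and Lau, F. D.-H. (2016). The chopthin algorithm for resampling. *IEEE Trans. Signal Process.* 64.
- Gerber, M., Chopin, N. and Whiteley, N. (2019). Negative association, ordering and convergence of resampling methods. *Ann. Statist.* 47.
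- Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46.
- Huggins, J. H. and Roy, D. M. (2019). Sequential Monte Carlo as approximate sampling. *Bernoulli* 25.
- Karjalainen, J., Lee, A., Singh, S. S. and Vihola, M. (2025). Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572.
- Karppinen, S., Singh, S. S. and Vihola, M. (2023). Conditional particle filters with bridge backward sampling. arXiv:2205.13898.
- Lee, A., Singh, S. S. and Vihola, M. (2020). Coupled conditional backward sampling particle filter. *Ann. Statist.* 48.
- Lindsten, F., Jordan, M. I. and Schön, T. B. (2014). Particle Gibbs with ancestor sampling. *J. Mach. Learn. Res.* 15.
- Lyons, R., Pemantle, R. and Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.* 23.
- Whiteley, N. (2010). Discussion of Andrieu et al. (2010). *J. R. Stat. Soc. B* 72.
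- Zegarliński, B. (1990). Log-Sobolev inequalities for infinite one-dimensional lattice systems. *Comm. Math. Phys.* 133.

## A Proof of Proposition 3

Let $Z_t=(R_t,X_t^{1:N_t})$, and write $Z=Z_{1:T}$. Given $z_{<t}$, let $\mathrm{smc}_t(\mathrm dz_t)$ be the law of $Z_t$ in Algorithm 2. Let $\Lambda_t(k,\mathrm dz_t|n,x)$ be the law of $(K_t,Z_t)$ in Steps 2–3 of Algorithm 3, with reference state $x$. By (1),
$$W_{t-1}^nG_t(x_{t-1}^n,x)M_t(\mathrm dx|x_{t-1}^n)\,\Lambda_t(k,\mathrm dz_t|n,x)=w_t^k\mathbf 1\{a_t^k=n\}\,\mathrm{smc}_t(\mathrm dz_t)\,\delta_{x_t^k}(\mathrm dx).\tag{4}$$
If $W_{t-1}^n=0$, the right-hand side vanishes by unbiasedness.

Let $\mathrm{smc}$, $\mathrm{csmc}$ and $\mathrm{csmc}^*$ denote the laws of the forward passes of SMC, CSMC and CSMC with ancestor sampling. Given $z$, let $\mathrm{anc}$ and $\mathrm{back}$ be the laws of the indices and path selected by ancestor tracing and by backward sampling.

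Take $n=k_{t-1}$ in (4), divide by $W_{t-1}^{k_{t-1}}$ and multiply over $t$. Since $\prod_tw_t^{k_t}/W_{t-1}^{k_{t-1}}=\hat{\mathcal Z}W_T^{k_T}$,
$$\gamma(\mathrm dx)\,\mathrm{csmc}(k_{1:T},\mathrm dz|x)=\hat{\mathcal Z}\,\mathrm{smc}(\mathrm dz)\,\mathrm{anc}(k_{1:T},\mathrm dx|z).\tag{5}$$
Integrating $f(x)$ gives $\mathbb E[\hat\gamma(f)]=\gamma(f)$. Multiplying (5) by $\mathrm{anc}(l_{1:T},\mathrm dx'|z)$ gives a measure symmetric in $(k_{1:T},x)$ and $(l_{1:T},x')$, so $P$ is reversible.

Now put $\Lambda_t^*(\cdot|x)=\sum_nB_t(n|x)\Lambda_t(\cdot|n,x)$. Summing (4) over $n$ gives
$$Q_t(x)\nu(\mathrm dx)\,\Lambda_t^*(k,\mathrm dz_t|x)=w_t^k\,\mathrm{smc}_t(\mathrm dz_t)\,\delta_{x_t^k}(\mathrm dx).\tag{6}$$
Backward sampling selects $k_{1:T}$ with probability $\prod_tW_t^{k_t}q_t(x_{t-1},x_t)/Q_t(x_t)$, where $x_t=x_t^{k_t}$. Also $\hat{\mathcal Z}\prod_tW_t^{k_t}=\prod_tw_t^{k_t}$. Hence (6) yields
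$$\hat{\mathcal Z}\,\mathrm{smc}(\mathrm dz)\,\mathrm{back}(k_{1:T},\mathrm dx|z)=\gamma(\mathrm dx)\prod_t\Lambda_t^*(k_t,\mathrm dz_t|x_t)=\gamma(\mathrm dx)\,\mathrm{csmc}^*(k_{1:T},\mathrm dz|x).\tag{7}$$
Cancelling $Q_t$ is legitimate because $W_{t-1}^{k_{t-1}}>0$ almost everywhere, so $Q_t(x_t)=0$ forces $q_t(x_{t-1},x_t)=0$.

Together, (5) and (7) give $\pi(\mathrm dx)P_{\rm bs}(x,\mathrm dx')=\pi(\mathrm dx')P_{\rm as}(x',\mathrm dx)$. This proves invariance and adjointness. ∎

## B Proof of Proposition 4

The particle system at time 1 is exchangeable, and the final selection ignores labels. So $\lambda$ and $\bar\lambda$ induce the same kernel $P$, and (b) implies (a) by Proposition 3. Assume (a), use $\bar\lambda$ throughout, and fix $W$ with positive entries.

**Step 1: fixing the first generation.** Use the states $i\in[N]$ at time 1 and $(i,j)\in[N]\times[M]$ at time 2, with
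$$M_1(i)=p_i,\qquad G_1(i)=W^i,\qquad M_2((i,j)|i)=b_{ij},\qquad G_2(i,(i,j))=\xi_{ij}.$$
Here $p$ and the rows of $b$ are arbitrary positive probability vectors, and the $\xi_{ij}>0$ are arbitrary. Invariance at the path $(i,(i,j))$ reads
$$\sum_{y\in[N]^N}\Big[\prod_np_{y^n}\Big]F(y)=p_iW^ib_{ij}\xi_{ij}\Big(\sum_np_n\Big)^{N-1},$$
where $y$ lists the time-1 particles and $F(y)$ does not depend on $p$.

Both sides are homogeneous polynomials of degree $N$ in $p$ which agree on the open simplex, so they are identical. Because of the shuffling, $F$ takes the same value at all permutations of $(1,\dots,N)$. The coefficient of $p_1\cdots p_N$ therefore gives $NF(1,\dots,N)=W^ib_{ij}\xi_{ij}$. Written out, this is
$$\mathbb E\left[\xi_{A^KY^K}\,\frac{\sum_m\tilde w^m\xi_{ij}\mathbf 1\{(A^m,Y^m)=(i,j)\}}{\sum_m\tilde w^m\xi_{A^mY^m}}\right]=W^ib_{ij}\xi_{ij}.\tag{8}$$
Here $(K,R)\sim\sum_nW^n\bar\lambda(\cdot|n)$. Given $(K,R)$, the marks $Y^m$ are independent, and $Y^m$ is drawn from row $A^m$ of $b$.

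**Step 2: fixing the second generation.** For each $n$, place the offspring of $n$ in distinct, uniformly chosen *slots* of the row $\{n\}\times[M]$. Let $u_s$ be the weight in slot $s$, with $u_s=0$ for an empty slot. Let $J$ be the slot of offspring $K$. Then $u$ is a probability vector, and the law of $(J,u)$ is invariant under permutations within rows.

Give every slot in row $n$, occupied or not, an independent mark drawn from row $n$ of $b$. The left-hand side of (8) then becomes a polynomial which is homogeneous of degree $M$ in each row of $b$. Homogenise the right-hand side by powers of the row sums, and compare the coefficients of $\prod_{n,l}b_{nl}$.

On the left, only markings which are permutations within every row contribute. By the row symmetry, all $(M!)^N$ of them contribute the same amount $\xi_{ij}\mathbb E[\xi_Ju_{ij}/(u\cdot\xi)]$. On the right, the coefficient is $W^i\xi_{ij}(M-1)!\,(M!)^{N-1}$. Thus
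$$\mathbb E\Big[\frac{\xi_Ju_s}{u\cdot\xi}\Big]=\frac{W^i}M\qquad\text{for every slot }s=(i,j)\text{ and every positive }\xi.\tag{9}$$

**Step 3: inverting (9).** Define the signed measures
$$\sigma_s(\mathrm du)=\mathbb P(J=s,\,u\in\mathrm du)-u_s\,\mathbb P(u\in\mathrm du),$$
which sum to zero. For a real vector $h$, put $\sigma^h=\sum_sh_s\sigma_s$. Taking $\xi\equiv1$ in (9) gives $\mathbb E[u_s]=W^i/M$, so (9) says that
$$\int\frac{u_s}{u\cdot\xi}\,\sigma^\xi(\mathrm du)=0.$$
Set $\xi=1+\epsilon h$. Then $\sigma^\xi=\epsilon\sigma^h$ and $u\cdot\xi=1+\epsilon\,u\cdot h$. Expanding in small $\epsilon$ gives
$$\int u_s(u\cdot h)^d\,\sigma^h(\mathrm du)=0\qquad\text{for all }s,\ h\text{ and }d\ge0.\tag{10}$$
Sum (10) over $s$, with $d+1$ in place of $d$, and differentiate with respect to $h_s$:
$$(d+1)\int u_s(u\cdot h)^d\,\sigma^h(\mathrm du)+\int(u\cdot h)^{d+1}\sigma_s(\mathrm du)=0.$$
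The first term vanishes by (10). Comparing coefficients in $h$ shows that $\sigma_s$ annihilates every monomial of positive degree. It also annihilates constants, because $\sum_su_s=1$. By the Stone–Weierstrass theorem, $\sigma_s=0$. That is, $\mathbb P(J=s|u)=u_s$.

**Step 4: conclusion.** The weights are positive, so $u$ identifies the occupied slots. Given $(J,u)$, the offspring are listed in uniformly random order. Hence $\mathbb P(K=k|R)=\tilde w^k$. With $\rho$ denoting the law of $R$,
$$W^n\bar\lambda(k,\mathrm dr|n)=\mathbb P(A^K=n,\,K=k,\,R\in\mathrm dr)=\tilde w^k\mathbf 1\{a^k=n\}\rho(\mathrm dr).$$
This is (1). Comparing total masses shows that $\rho$ is unbiased. ∎

## C Proof of Proposition 5

We show that passing from the particle system to the selected path loses a fixed fraction of relative entropy. Working on such a joint space follows the analysis of the Swendsen–Wang dynamics by Blanca et al. (2020).

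### C.1 Entropy inequalities

Given a reference law $\mathbb P$ and a law $\mathbb Q$ with $\mathrm{KL}(\mathbb Q\|\mathbb P)<\infty$, write
$$D(U|U')=\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathbb Q(U\in\cdot|U')\,\|\,\mathbb P(U\in\cdot|U')\big),$$
and $D(U)$ when there is no conditioning. For $f\ge0$, let $\mathrm{Ent}f=\mathbb E[f\log f]-\mathbb E[f]\log\mathbb E[f]$, and define $\mathrm{Ent}(f|U)$ conditionally in the same way. We use the following standard facts, also in conditional form (see Boucheron et al., 2013, Chapter 4).

- **(E1)** The chain rule is $D(U,U')=D(U')+D(U|U')$. If $U$ and $U''$ are independent given $U'$ under $\mathbb P$, then $D(U|U')\le D(U|U',U'')$ by convexity.
- **(E2)** For independent $U_1,\dots,U_n$, we have $\sum_i\mathrm{Ent}\,\mathbb E[f|U_i]\le\mathrm{Ent}f\le\sum_i\mathbb E\,\mathrm{Ent}(f|U_{-i})$.
- **(E3)** If $\mathrm d\mathbb P/\mathrm d\mathbb P'\le b$, then $\mathbb E\,\mathrm{Ent}(f|U)\le b\,\mathbb E'\,\mathrm{Ent}'(f|U)$ (Holley and Stroock, 1987). Indeed, the left-hand side equals $\inf_c\mathbb E[f\log(f/c(U))-f+c(U)]$, and this integrand is non-negative.
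- **(E4)** Suppose that the $\mathbb P$-density of $U_{1:n}$ with respect to a product measure varies by a factor of at most $b$. Then (E2) and (E3) give $D(U_{1:n})\le b\sum_iD(U_i|U_{-i})$.
- **(E5)** Let $\mu'=\int\mathbb Q(U'\in\mathrm du')\,\mathbb P(U\in\cdot|u')$ have density $c$ with respect to $\mathbb P(U\in\cdot)$. Then $D(U)\le2D(U|U')+\|c-1\|_\infty^2$.

To verify (E5), let $\mu=\mathbb Q(U\in\cdot)$. Convexity gives $\mathrm{KL}(\mu\|\mu')\le D(U|U')$. The Donsker–Varadhan inequality gives
$$D(U)=\mathrm{KL}(\mu\|\mu')+\mu(\log c)\le2\,\mathrm{KL}(\mu\|\mu')+\log\mu'(c).$$
Finally, $\mu'(c)=1+\mathbb E_{\mathbb P}[(c(U)-1)^2]$.

### C.2 Tensorisation under the target

Inequalities of the next type are classical for one-dimensional systems (Zegarliński, 1990; see also Caputo et al., 2015). We include a proof for general state spaces. Choose an integer $\ell\ge2$ such that
$$\delta:=\kappa^2(1-1/\kappa)^{\ell-1}\qquad\text{satisfies}\qquad4(\ell+1)\delta^2\le1.$$

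**Lemma 1.** *If $X\sim\pi$ under $\mathbb P$, then $D(X)\le4\ell\kappa^{\ell+1}\sum_tD(X_t|X_{-t})$.*

**Proof.** Under $\pi$, $X$ is a Markov chain with transition densities $p_t(y|x)\propto q_t(x,y)\beta_t(y)$, for positive bounded functions $\beta_t$. These densities lie between $\kappa^{-1}$ and $\kappa$ times $\beta_t(y)/\nu(\beta_t)$. So each transition contracts total variation by the factor $1-1/\kappa$, and $p_t(y|\cdot)$ varies by a factor of at most $\kappa^2$.

Let $t+\ell\le T$ and condition on $X_{<t}$. The density of $X_t$ given $X_{t+\ell}=y$, relative to the law of $X_t$, is
$$k(x|y)=\frac{\pi(X_{t+\ell}=y|X_t=x)}{\pi(X_{t+\ell}=y|X_{t-1})}.$$
The numerator and denominator are averages of $p_{t+\ell}(y|\cdot)$ under two laws within total variation $(1-1/\kappa)^{\ell-1}$ of each other. Hence $|k-1|\le\delta$.

Apply (E5) with $U=X_t$ and $U'=X_{t+\ell}$. Here $c(x)-1$ is the integral of $k(x|\cdot)-1$ against the difference of the $\mathbb Q$- and $\mathbb P$-laws of $X_{t+\ell}$. Writing $D_t=D(X_t|X_{<t})$, Pinsker's inequality gives
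$$D_t\le2D(X_t|X_{<t},X_{t+\ell})+2\delta^2D(X_{t+\ell}|X_{<t}).$$
Let $I_t=\{t,\dots,\min(t+\ell-1,T)\}$. By (E1) and the Markov property,
$$D_t\le2D(X_{I_t}|X_{-I_t})+2\delta^2(D_t+\dots+D_{t+\ell}).$$
For $t+\ell>T$, (E1) gives $D_t\le D(X_{I_t}|X_{-I_t})$ directly.

Sum over $t$. Since $\sum_tD_t=D(X)<\infty$ and $2\delta^2(\ell+1)\le1/2$, we obtain $D(X)\le4\sum_tD(X_{I_t}|X_{-I_t})$.

The conditional density of $X_{I_t}$ is proportional to a product of at most $\ell+1$ factors $q_s$. So (E4) bounds each term by $\kappa^{\ell+1}\sum_{s\in I_t}D(X_s|X_{-s})$. Each $s$ lies in at most $\ell$ of the sets $I_t$. ∎

### C.3 One resampling step

Fix $t$ and the weighted sample $(x^{1:N},W)$ at time $t-1$, and drop $t$ from the notation. Let $p$ be a probability density with respect to $\nu$ which varies by a factor of at most $\kappa^2$. Under $\mathbb P$, let $X\sim p$ and $(K,Z)\sim\Lambda^*(\cdot|X)$. Write $Z=(R,Y^{1:M})$, so that $X=Y^K$.

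**Lemma 2.** *If $f=\mathrm d\mathbb Q/\mathrm d\mathbb P$ is a function of $Z$ alone, then*
$$D(X)\le16\kappa^{10}\,\frac{\omega+v}{1-\omega}\,D(Z|X).$$

**Proof.** *Step 1: the information in the new particles.* Condition on $R$. Under $\mathbb P^0$, let the $Y^m$ be independent draws from the mutation kernels at their ancestors, and let $K\sim\mathrm{Cat}(\tilde w)$ independently. By (6), $\mathrm d\mathbb P/\mathrm d\mathbb P^0$ is proportional to
$$G(x^{A^K},X)\,p(X)/Q(X).$$
This is a function of $(K,X)$ which varies by a factor of at most $\kappa^4$. In particular, $F=\mathbb E[f|K,X]$ is the same under both laws.

Under $\mathbb P^0$, (E2) gives
$$\mathrm{Ent}F=\sum_m\tilde w^m\,\mathrm{Ent}\,\mathbb E[f|Y^m]\le\omega\,\mathrm{Ent}f=\omega\big(\mathrm{Ent}F+\mathbb E\,\mathrm{Ent}(f|K,X)\big).$$
Rearrange, transfer both sides to $\mathbb P$ using (E3), and average over $R$:
$$D(X|R)\le D(K,X|R)\le\frac{\kappa^4\omega}{1-\omega}D(Z|R,K,X)\le\frac{\kappa^4\omega}{1-\omega}D(Z|R,X).\tag{11}$$
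The last step uses (E1) and $D(K|Z,X)=0$.

*Step 2: a bound for every scheme.* Put $\psi_x(n)=q(x^n,x)/Q(x)$. This lies in $[\kappa^{-1},\kappa]$ and satisfies $W(\psi_x)=1$. By (6), the $\mathbb P$-law of $(R,X)$ is
$$V(\psi_x)\,\rho(\mathrm dr)\,p(x)\nu(\mathrm dx).\tag{12}$$
The weights are normalised, so $V(\psi_x)\in[\kappa^{-1},\kappa]$. Now use (E4), (11) and the identity $D(Z|X)=D(R|X)+D(Z|R,X)$:
$$D(X)\le D(R,X)\le\kappa^2\big[D(X|R)+D(R|X)\big]\le\frac{\kappa^6}{1-\omega}D(Z|X).\tag{13}$$

*Step 3: using $v$.* Let $g=\mathbb E[f|R]$ and $\bar\psi=\int\psi_x\,p(x)\nu(\mathrm dx)$. Apply (E5) with $U=X$ and $U'=R$. By (12), $c(x)=\rho[gV(\psi_x)]$ and $\rho[gV(\bar\psi)]=1$. Hence
$$c(x)-1=\rho[gV(\varphi)],\qquad\text{where }\varphi=\psi_x-\bar\psi,\quad W(\varphi)=0,\quad\operatorname{osc}\varphi\le2\kappa.$$
For every real $s$, the Donsker–Varadhan inequality and (3) give
$$s\,\rho[gV(\varphi)]\le\mathrm{Ent}_\rho\,g+2\kappa^2vs^2\rho[g].$$
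Optimising over $s$ yields $(c(x)-1)^2\le8\kappa^2v\,\rho[g]\,\mathrm{Ent}_\rho\,g$.

The $\mathbb P$-law of $R$ has density $V(\bar\psi)\ge\kappa^{-1}$ with respect to $\rho$. So $\rho[g]\le\kappa$, and $\mathrm{Ent}_\rho\,g\le\kappa D(R)$ by (E3). Therefore
$$D(X)\le2D(X|R)+8\kappa^4v\,D(R).$$
By (13),
$$D(R)\le D(Z)=D(X)+D(Z|X)\le\frac{2\kappa^6}{1-\omega}D(Z|X).$$
Substituting this bound and (11) proves the lemma. ∎

### C.4 Proof of Parts (a) and (b)

Let $\mathbb P$ be the law of $(X,Z)$ in (7), divided by $\mathcal Z$. It has two descriptions:

1. The path $X$ is obtained from $Z$ by backward sampling.
2. The path $X$ has law $\pi$, and each $Z_t$ is drawn from $\Lambda_t^*$ given only $Z_{<t}$ and $X_t$.

Suppose that $\mathrm{KL}(\mu\|\pi)<\infty$. Run CSMC with backward sampling from a path with law $\mu$, and let $\mathbb Q$ be the joint law of the *output* $X$ and the particle system $Z$.

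By (5), the system $Z$ would have its $\mathbb P$-law if $\mu$ were $\pi$. Data processing therefore gives $D(Z)\le\mathrm{KL}(\mu\|\pi)$. By Description 1, $f=\mathrm d\mathbb Q/\mathrm d\mathbb P$ is a function of $Z$. Hence
$$D(Z)=D(X)+\sum_tD(Z_t|X,Z_{<t}),\qquad D(X)=\mathrm{KL}(\mu P_{\rm bs}\|\pi).\tag{14}$$

Fix $t$ and condition on $(X_{-t},Z_{<t})$. By Description 2, the $\mathbb P$-density of $X_t$ is then
$$p(x)\propto q_t(X_{t-1},x)\,q_{t+1}(x,X_{t+1}),$$
with the last factor omitted if $t=T$. Given $X_t$, the variable $Z_t$ is drawn from $\Lambda_t^*$.

Moreover, $\mathbb E[f|X,Z_{\le t}]$ is obtained by integrating $f$ against the kernels $\Lambda_s^*(\cdot|X_s)$ for $s>t$. None of these involves $X_t$. So the conditional density of $\mathbb Q$ on $(X_t,Z_t)$ is a function of $Z_t$ alone, and Lemma 2 applies. Together with (E1), it gives
$$D(X_t|X_{-t})\le D(X_t|X_{-t},Z_{<t})\le16\kappa^{10}\,\frac{\omega+v}{1-\omega}\,D(Z_t|X,Z_{<t}).$$
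Sum over $t$, and use Lemma 1 and (14). With $C=64\ell\kappa^{\ell+11}$,
$$D(X)\le\frac{C(\omega+v)}{1-\omega}\big[D(Z)-D(X)\big].$$
This rearranges to $D(X)\le\theta D(Z)$, which proves (a).

For (b), take $\mu=(1+\epsilon\varphi)\pi$ with $\varphi$ bounded and centred. By Proposition 3, $\mu P_{\rm bs}=(1+\epsilon P_{\rm as}\varphi)\pi$. Expanding (a) to order $\epsilon^2$ gives $\pi((P_{\rm as}\varphi)^2)\le\theta\,\pi(\varphi^2)$. Bounded functions are dense, and adjoint operators have equal norms. ∎

### C.5 Proof of Part (c)

A point mass may have infinite relative entropy, so we first construct a warm start. Say that an iteration *refreshes* time $t$ if $L_t\ne K_t$.

Given the forward pass and $L_{>t}$, the probability of $L_t=m$ is proportional to $\tilde w_t^m$ times a quantity which varies over $m$ by a factor of at most $\kappa^2$. This has two consequences.

First, time $t$ fails to be refreshed with probability at most
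$$\frac{\kappa^2\omega}{\kappa^2\omega+1-\omega}\le\theta.$$
So the event $E$ that every time is refreshed during the first $k$ iterations satisfies $\epsilon:=\mathbb P(E^c)\le T\theta^k$.

Second, the law of one iteration is at most $\kappa^{2T}$ times the law under which the $L_t\sim\mathrm{Cat}(\tilde w_t)$ are independent given the forward pass. Under the latter law, $L_t$ may be drawn just before the mutation at time $t$. If $L_t\ne K_t$, the selected state then has conditional density $m_t\le\kappa$ with respect to $\nu$.

Let $\Pi_S$ be the kernel which redraws the coordinates in $S\subseteq[T]$ from $\nu$ and keeps the others. Integrating over $t=T,\dots,1$ shows that the part of $P_{\rm bs}$ which refreshes exactly the times in $S$ is at most $\kappa^{3T}\Pi_S$.

We have $\Pi_S\Pi_{S'}=\Pi_{S\cup S'}$, and there are $2^{kT}$ sequences of $k$ sets. So the law of the $k$th iterate, restricted to $E$, is at most
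$$(2\kappa^3)^{kT}\nu^{\otimes T}\le(2\kappa^3)^{kT}\kappa^T\pi.$$

If $T\theta^k>1/2$, then (c) is trivial. Otherwise, the conditional law $\mu$ of the $k$th iterate given $E$ satisfies
$$\mathrm{KL}(\mu\|\pi)\le\log2+kT\log(2\kappa^3)+T\log\kappa\le2kT\log(2\kappa^3).$$
Apply (a) for $k$ further iterations and use Pinsker's inequality:
$$\|P_{\rm bs}^{2k}(x_{1:T},\cdot)-\pi\|_{\rm TV}\le\epsilon+\|\mu P_{\rm bs}^k-\pi\|_{\rm TV}\le T\theta^k+\sqrt{kT\theta^k\log(2\kappa^3)}.\qquad\blacksquare$$
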